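# Best attainable accuracy of the ratio estimator from φ-mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a distribution have the tail $cx^{-1/a}(1+dx^{-b/a}+o(x^{-b/a}))$ with $d\ne0$. For i.i.d. data and the best threshold, the error of the ratio estimator of $a$ is of order $n^{-b/(1+2b)}$. The same order is known to be attainable under weak dependence.

We find how far dependence can improve this order when the data are stationary and φ-mixing and the thresholds are non-random and intermediate. If the marginal law is continuous, a suitable exponentially φ-mixing sequence attains every rate slower than $(n^{-1}\ln n)^{b/(1+b)}$. No φ-mixing sequence attains that rate itself. For the mean squared error, the best possible exponent is $\min\{(\sqrt{1+8b}-1)/2;\ 3b/(1+2b)\}$.

*AMS Subject Classification:* primary 62G32, secondary 60G70, 60G10.

*Key words and phrases:* tail index estimation, dependence, rate of convergence, lower bounds.

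## 1 Introduction

Serial dependence is usually treated as a cost in tail estimation, and the aim is to recover the accuracy of an independent sample. We ask whether a weakly dependent sample can do better, and by how much.

Limits are taken as $n\to\infty$ unless another variable is named. The symbol $[\cdot]$ stands for the integer part, and $\|\cdot\|$ for the $L^2$ norm.

Let $X,X_1,X_2,\dots$ be a strictly stationary sequence of random variables (r.v.s), and put $G(x)=\mathbb P(X>x)$. Our upper bounds assume that, for some $a,b,c>0$,
$$G(x)=cx^{-1/a}\big(1+O(x^{-b/a})\big)\qquad(x\to\infty).\tag1$$
Our lower bounds assume that the second term is really present:
$$G(x)=cx^{-1/a}\big(1+dx^{-b/a}+o(x^{-b/a})\big),\qquad d\ne0.\tag2$$

The ratio estimator of Goldie and Smith [5] is
$$a_n=N_n^{-1}\sum_{i=1}^n\ln(X_i/x_n)\mathbb I\{X_i>x_n\},\qquad N_n=\sum_{i=1}^n\mathbb I\{X_i>x_n\},\tag3$$
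with $a_n=0$ if $N_n=0$. Throughout, the thresholds $x_n$ are non-random, and $p_n=G(x_n)$ obeys
$$p_n\to0,\qquad np_n\to\infty.\tag4$$

Under (2) and independence, the best threshold gives $\mathbb E(a_n-a)^2\asymp n^{-2b/(1+2b)}$; see formula (9) in Novak [11]. Minimax lower bounds of this order for i.i.d. samples are given by Hall and Welsh [6] and Novak [12].

Theorem 2 of [11] shows that $\sqrt{np_n}(a_n-a)$ remains asymptotically normal for φ-mixing data with a logarithmic ρ-mixing rate. It assumes that the limiting variance $\sigma^2$ exists and is positive. The conclusion drawn there is that dependence leaves the rate unchanged and may inflate the variance.

The theory of Hill's estimator points the same way [2, 8, 10]. For jointly regularly varying series, under the usual mixing and anticlustering conditions, its limiting variance is at least the i.i.d. value $a^2$. Einmahl and He [3] obtain smaller variances, but for independent data that are not identically distributed.

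We show that the assumptions on mixing in [11] allow the estimator (3) to beat the i.i.d. rate by a power of $n$, at all large sample sizes. We also prove matching lower bounds that hold for each individual φ-mixing sequence obeying (2) and each choice of thresholds. We know of no earlier result of either kind.

In our example, exceedances come in clusters whose errors cancel exactly at certain thresholds. The lower bounds rest on Lemma 9, which says that such cancellation cannot be nearly complete at two well separated thresholds at once.

Section 2 states the results, Section 3 describes the example, and Section 4 contains the proofs.

## 2 Tail index estimation

Write $\mathcal F_{i,j}=\sigma\{X_i,\dots,X_j\}$ and
$$\varphi(l)=\sup_i\sup\big\{|\mathbb P(B|A)-\mathbb P(B)|:\ A\in\mathcal F_{1,i},\ \mathbb P(A)>0,\ B\in\mathcal F_{i+l,\infty}\big\}.$$
The sequence is *φ-mixing* if $\varphi(l)\to0$ as $l\to\infty$. Exchanging the two σ-fields gives the reversed coefficient $\varphi^-(l)$.

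Our examples have the form
$$X_i=Q(\eta_i),\qquad Q(u)=\inf\{x:G(x)\le e^{-u}\},\tag5$$
where $\{\eta_i\}$ is a stationary sequence of standard exponential r.v.s with
$$\varphi(l)\le(63/64)^{[l/6]}.\tag6$$
We call such a sequence $\{\eta_i\}$ *admissible*. Then $\{X_i\}$ has marginal tail $G$ and obeys (6), so it meets all the mixing assumptions of [11].

Denote
$$\delta_n=\Big(\frac{\ln n}{n}\Big)^{b/(1+b)}.$$

**Theorem 1** *(i) For every $b>0$ there is an admissible sequence with the following property. If $G$ is continuous and obeys (1), and $\omega_n\to\infty$, then the data (5) admit thresholds obeying (4) such that*
$$a_n-a=O_p(\omega_n\delta_n).$$

*(ii) If $\{X_i\}$ is φ-mixing and (2), (4) hold, then $(a_n-a)/\delta_n$ is not bounded in probability.*

The answer for the mean squared error is different, and it changes form at $b=1$. Put
$$\kappa_b=\begin{cases}(\sqrt{1+8b}-1)/2,& b\le1,\\[2pt] 3b/(1+2b),& b\ge1.\end{cases}$$
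Note that $\kappa_b>2b/(1+2b)$ for all $b>0$.

**Theorem 2** *(i) For every $b>0$ there is an admissible sequence with the following property. If $G$ is continuous and obeys (1), then the data (5) admit thresholds obeying (4) such that*
$$\mathbb E(a_n-a)^2\le n^{-\kappa_b+o(1)}.$$

*(ii) If $\{X_i\}$ is φ-mixing, (2), (4) hold and $\mathbb E(a_n-a)^2=O(n^{-\kappa})$, then $\kappa\le\kappa_b$.*

The Cauchy law, which is the running example of [11], has $b=2$. Independence gives the mean squared error $n^{-4/5}$. The best φ-mixing dependence gives $n^{-6/5+o(1)}$, which is below the usual parametric order.

**Remark 1.** In the examples of both theorems, the limiting variance $\sigma^2$ of Theorem 2 in [11] equals zero. Hence its positivity does not follow even from exponential φ-mixing.

**Remark 2.** Parts (ii) concern the estimator (3) and the whole sequence of sample sizes. Subsequences can do better. With $\omega_n=\ln n$, the proof of Theorem 1(i) gives the error $O_p((n^{-1}\ln n)^b)$ at those $n$ where the threshold changes.

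The thresholds in parts (i) are quantiles of $G$. A gain is also possible without knowing them. Let $a_n^H=k_n^{-1}\sum_{i\le k_n}\ln(X_{(i)}/X_{(k_n+1)})$ be Hill's estimator, where $X_{(1)}\ge\dots\ge X_{(n)}$.

**Proposition 3** *For every $b>0$ there are an admissible sequence, integers $k_n$ and a number $\theta>b/(1+2b)$, all depending on $b$ only, such that $a_n^H-a=O_p(n^{-\theta})$ for the data (5) whenever $G$ obeys (1).*

We do not determine the best $\theta$ for Hill's estimator.

Our example is irreversible in time, and its thresholds move by large jumps. Both features are needed.

**Proposition 4** *Let $\{X_i\}$ be φ-mixing, and assume (2) and (4).*

*(a) If $\varphi^-(l)\to0$ and $a_n-a=O_p(n^{-\theta})$, then $\theta\le b/(1+2b)$.*

*(b) If $x_{n+1}/x_n\le n^{o(1)}$ and $\mathbb E(a_n-a)^2=O(n^{-\kappa})$, then $\kappa\le2b/(1+2b)$.*

Part (a) covers $m$-dependent sequences and reversible φ-mixing Markov chains, such as Example 2 of [11].

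## 3 Example

We use antithetic variables [7], in the form of a theorem of Wang and Wang [14] on complete mixability.

**Theorem A.** *If a law on $[0;1]$ has a non-increasing density and mean at least $1/m$, where $m\ge2$ is an integer, then there exist $m$ r.v.s with this law whose sum is a.s. constant.*

Let $F$ have the density $2^{1-u}\ln2$ on $[0;1]$. Its mean is $1/\ln2-1>1/3$. Hence there is a triple $(F_1,F_2,F_3)$ of copies of $F$ with
$$F_1+F_2+F_3=3(1/\ln2-1).$$

Fix integer *levels* $m_0=0$, $m_1=1<m_2<m_3<\dots$, and put
$$H_\nu=m_{\nu+1}-m_\nu,\qquad \pi_\nu=2^{-m_\nu}.$$
For each integer $j\ge0$ we define a random *word of type $j$* and its weight $w_j$.

* If $m_\nu<j<m_{\nu+1}$, write $j-m_\nu-1$ letters $m_\nu$ followed by one letter $j$. Replace each letter $i$ by the three entries $i+F_1,\ i+F_2,\ i+F_3$, using independent triples for different letters. Put $w_j=2^{-j}$.
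* If $j=m_\nu$, the word consists of the single entry $m_\nu+F$. Put $w_j=6H_\nu\pi_{\nu+1}$.

The letters of a word of the first kind have average $m_\nu+1$. (This is the identity behind Kac's formula for return times in coin tossing.) Therefore
$$\text{the entries of a word of type } j\in(m_\nu;m_{\nu+1})\text{ have average exactly } m_\nu+1/\ln2.\tag7$$

Draw independent words, choosing type $j$ with probability proportional to $w_j$. Let $\{W_i,\ i\in\mathbb Z\}$ be the stationary version of their concatenation.

The weighted number of entries with integer part $i$ equals $3\cdot2^{-i}$. This is clear if $i$ is not a level. For $i=m_\nu$ it follows from the identity
$$\sum_{s=1}^{H-1}(s-1)2^{-s}=1-2H2^{-H}.$$
Thus the weighted total length is 6, and a given time occupies a given position in a word of type $j$ with probability $w_j/6$. Consequently $\mathbb P(W_i>u)=2^{-u}$ for $u\ge0$, and the r.v.s
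$$\eta_i=W_i\ln2$$
are standard exponential. Theorems 1(i), 2(i) and Proposition 3 use this sequence with different levels.

The large letter of a word comes last. The past therefore never shows that a word will continue for long, and this yields φ-mixing.

## 4 Proofs

The letter $C$ denotes constants that may change from line to line, and $c_1,c_2,\dots$ are positive constants. None of them depends on $n$ or on the threshold.

We use three standard facts (see [1]):

* $|\mathbb P(B|\mathcal F_{1,i})-\mathbb P(B)|\le\varphi(l)$ a.s. for $B\in\mathcal F_{i+l,\infty}$.
* The joint law of an $\mathcal F_{1,i}$-measurable and an $\mathcal F_{i+l,\infty}$-measurable r.v. is within $\varphi(l)$ of the product law in total variation.
* The maximal correlation $\rho(l)$ between these σ-fields is at most $2\varphi^{1/2}(l)$.

We begin with the example. For $\nu\ge1$ write $p=\pi_\nu$, $p'=\pi_{\nu+1}$, $H=H_\nu$, $\tau=m_\nu\ln2$ and
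$$N_n=\sum_{i=1}^n\mathbb I\{\eta_i>\tau\},\qquad Z_n=\sum_{i=1}^n(\eta_i-\tau-1)\mathbb I\{\eta_i>\tau\}.$$

**Lemma 5** *For any levels, $\{\eta_i\}$ is admissible. If $n\ge6$ and $y>0$, then*
$$\mathbb P(N_n<c_1np)\le e^{-c_1np},\tag8$$
$$\mathbb EZ_n^2\le C(p+nH^2p'),\tag9$$
$$\mathbb P(|Z_n|>ynHp')\le2p+C/y.\tag{10}$$

**Proof of Lemma 5.** Let $\Sigma_i$ record the entries of the current word up to time $i$ and whether that word ends at time $i$. This is a stationary Markov chain.

Suppose that the current word is unfinished. If its last letter has begun, it ends within two steps. Otherwise some $s\ge1$ letters $m_{\nu'}$ have begun, and the conditional law of the type is proportional to $2^{-j}$ on $m_{\nu'}+s<j<m_{\nu'+1}$. The next letter is then the last with probability at least $1/2$, in which case the word ends within five steps.

Since $w_0=3$ and $\sum w_j\le6$, a new word has length one with probability at least $1/2$. So, from every state, a word ends exactly five steps later with probability at least $2^{-6}$, and a fresh word starts at the sixth step. This Doeblin condition gives (6) for $\{\Sigma_i\}$. In particular,
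$$\operatorname{Var}\sum_{i=1}^nf(\Sigma_i)\le Cn\operatorname{Var}f(\Sigma_1).\tag{11}$$

A fresh word starts above $m_\nu$ with probability at least $p/12$: consider type $m_\nu+1$ if $H\ge2$, and type $m_\nu$ if $H=1$. Hence $N_n$ stochastically dominates a binomial r.v. with parameters $[n/6]$ and $2^{-6}p/12$. Chernoff's bound yields (8).

If the current word has type in $(m_\nu;m_{\nu+1})$, let $D_i$ be the sum of $\eta-\tau-1$ over its entries up to time $i$. Otherwise let $D_i=0$. By (7), $D_i=0$ at the end of every word. Therefore
$$Z_n=D_n-D_0+\sum_{i=1}^nU_i,$$
where $U_i=\eta_i-\tau-1$ if the current type equals $m_\nu$ or is at least $m_{\nu+1}$, and $U_i=0$ otherwise. We have
$$\mathbb P(D_i\ne0)\le p,\qquad \mathbb ED_i^2\le Cp\sum_{s\ge1}s^32^{-s}\le Cp.$$
The r.v. $U_i$ is a function of $\Sigma_i$, and $\mathbb EU_i=\mathbb EZ_1=0$. The two cases in its definition have probabilities $Hp'$ and $p'$. Hence $\mathbb E|U_i|\le CHp'$ and $\mathbb EU_i^2\le CH^2p'$. Now (9) follows from (11), and (10) from Markov's inequality. □

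Relation (1) implies
$$\ln Q(u)=a(u+\ln c)+O(e^{-bu})\qquad(u\to\infty).\tag{12}$$
Let $G$ be continuous and take $x_n=Q(\tau)$. Then $p_n=p$ and $\{X_i>x_n\}=\{\eta_i>\tau\}$. On the event $\{N_n>0\}$,
$$|a_n-a-aZ_n/N_n|\le Cp^b.\tag{13}$$

**Proof of Theorem 1(i).** Take $m_{\nu+1}=\lceil(1+b)m_\nu+\log_2m_\nu\rceil$ for $\nu\ge1$. Then
$$H\asymp m_\nu,\qquad p'\asymp p^{1+b}/m_\nu.$$
We may assume that $1\le\omega_n\le\sqrt n$. Let $\nu=\nu(n)$ be the largest index with $n\pi_\nu\ge\omega_n$. Then (4) holds, and (8), (10), (13) give
$$a_n-a=O_p(Hp'/p+p^b)=O_p(p^b).$$
Since $p'<\omega_n/n$ and $m_\nu\le\log_2n$, we have $p^{1+b}\le C\omega_nn^{-1}\ln n$. Thus $p^b\le C\omega_n\delta_n$. □

**Proof of Theorem 2(i).** Put $u=\min\{1;2-\kappa_b\}$ and $\lambda=2bu/\kappa_b$. If $b\le1$, then $\lambda=1+\kappa_b\in(1;2]$. If $b\ge1$, then $\lambda=(4+2b)/3\ge2$.

Take $m_{\nu+1}=\lceil\lambda m_\nu\rceil$, so that $p'\asymp p^\lambda$. Let $\nu$ be the largest index with $\pi_\nu\ge n^{-u}\ln^2n$. Then (4) holds, and
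$$n^{-u}\le p\le n^{-u/\lambda+o(1)}.$$

We always have $|a_n-a|\le C(1+\max_{i\le n}\eta_i)$, and $np\ge\ln^2n$. By (8) and the Cauchy–Schwarz inequality, the event $\{N_n<c_1np\}$ contributes less than any power of $n^{-1}$ to the mean squared error. By (9) and (13), its complement contributes at most
$$C\big(p^{2b}+n^{-2}p^{-1}+n^{-1}p^{\lambda-2}\ln^2n\big).$$

The first two terms are at most $n^{-\kappa_b+o(1)}$. If $b\le1$, then $n^{-1}p^{\lambda-2}\le n^{1-\lambda}=n^{-\kappa_b}$. If $b\ge1$, then
$$n^{-1}p^{\lambda-2}\le n^{-1-u+2u/\lambda+o(1)}=n^{-3+\kappa_b+\kappa_b/b+o(1)}=n^{-\kappa_b+o(1)}.\qquad\square$$

Denote
$$Y_i(x)=\ln(X_i/x)\mathbb I\{X_i>x\},\qquad a^*(x)=\mathbb EY_1(x)/G(x),$$
$$Y_i^*(x)=Y_i(x)-a^*(x)\mathbb I\{X_i>x\},\qquad \sigma_r(x)=\Big\|\sum_{i=1}^rY_i^*(x)\Big\|.$$
The variance in [11] is $\sigma^2=\lim\sigma_n^2(x_n)/np_n$. In both examples above, (9), (11) and (12) give
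$$\sigma_n^2(x_n)\le C(p+nH^2p'+np^{1+2b})=o(np),$$
because $p'=2^{-H}p$ and $H\to\infty$. This proves Remark 1.

**Proof of Proposition 3.** Put $u_0=1/(1+2b)$, so that $bu_0=(1-u_0)/2$. Since $\lambda(2-\lambda)<1$ for $\lambda\ne1$, we can choose $\lambda\in(1;2)$ close to 1 and then $u$ with
$$\lambda u_0<u<u_0/(2-\lambda),\qquad 2(1-u)/3>bu_0.\tag{14}$$
Take $m_{\nu+1}=\lceil\lambda m_\nu\rceil$, let $\nu$ be the largest index with $\pi_\nu\ge n^{-u}$, and put $\mu=np$, $k_n=[\mu]$.

Let $N(s)=\sum_{i\le n}\mathbb I\{\eta_i>\tau+s\}$ and $\Delta=\eta_{(k_n+1)}-\tau$. For $|s|\le1$ we have $\mathbb EN(s)=\mu e^{-s}$, and (11) gives
$$\operatorname{Var}N(s)\le C\mu,\qquad \operatorname{Var}(N(s)-N(0))\le C\mu|s|.$$
Hence $N(0)-\mu=O_p(\mu^{1/2})$ and $\Delta=O_p(\mu^{-1/2})$.

Fix $M$, and cover the interval $|s|\le M\mu^{-1/2}$ by a grid of step $\mu^{-2/3}$. The variances of $N(s)-N(0)$ at its $O(\mu^{1/6})$ points add up to $O(\mu^{2/3})$. Since $N(\cdot)$ is monotone,
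$$N(s)=N(0)-\mu s+O_p(\mu^{1/3})$$
uniformly on that interval. As $N(\Delta)\le k_n<N(\Delta-)$, we get $\mu\Delta=N(0)-k_n+O_p(\mu^{1/3})$. Therefore
$$\sum_{i\le k_n}(\eta_{(i)}-\eta_{(k_n+1)})=Z_n+N(0)-\int_0^\Delta N(s)\,ds=k_n+Z_n+O_p(\mu^{1/3}).$$
By (9) and (12),
$$a_n^H-a=O_p\big(n^{-bu/\lambda}+n^{-2(1-u)/3}+n^{-(1-u(2-\lambda))/2}\ln n\big).$$
By (14), all three powers of $n^{-1}$ exceed $bu_0$. □

We turn to the lower bounds. From now on, $\{X_i\}$ is any φ-mixing sequence obeying (2). Passing to $(X_i\vee0)^{1/a}$, we assume that $a=1$. Integration of (2) shows that, as $x\to\infty$,
$$G(x)\sim c/x,\qquad |a^*(x)-1|\asymp G^b(x),\qquad \sigma_1^2(x)\sim G(x),\qquad \mathbb EY_1^4(x)\to0.\tag{15}$$
Fix $l$ with $\varphi(l)\le0.01$. Put
$$\mu_n=np_n,\qquad t_n=\ln x_n,\qquad T_n=N_n(a_n-1)=\sum_{i=1}^n\big(Y_i(x_n)-\mathbb I\{X_i>x_n\}\big).$$

**Lemma 6** *For all large $n$, $\mathbb P(N_n>\mu_n\ln^2n)\le e^{-c_2\ln^2n}$ and*
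$$\mu_np_n^b+\sigma_n(x_n)\le C\|T_n\|.\tag{16}$$

**Proof of Lemma 6.** Put $L=\lceil4\mu_n\rceil+l$, so that $\mathbb P(N_n\ge L)\le1/4$. Suppose that the $jL$-th exceedance occurs at time $i$. Then $N_n\ge(j+1)L$ requires at least $4\mu_n$ exceedances at times $i+l,\dots,n$. This has conditional probability at most $1/4+0.01$. Hence $\mathbb P(N_n\ge jL)\le2^{-j}$, which gives the first claim and $\|N_n\|\le C\mu_n$.

Next, $\mu_n|a^*(x_n)-1|=|\mathbb ET_n|\le\|T_n\|$ and $\sum_{i\le n}Y_i^*(x_n)=T_n-(a^*(x_n)-1)N_n$. Together with (15), these relations yield (16). □

The next lemma is a version of Ibragimov's doubling argument [9].

**Lemma 7** *Let $0<\varepsilon<1/2$ and $n\ge l$. Writing $\sigma_r=\sigma_r(x)$, we have $\sigma_1\le2\sigma_n$ and*
$$\sigma_r\le C\big(\sigma_1+(r/n)^{1/2-\varepsilon}\sigma_n\big)\quad(r\le n),\qquad \sigma_r\le C(r/n)^{1/2+\varepsilon}\sigma_n\quad(r\ge n),$$
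*where $C$ does not depend on $x,r,n$.*

**Proof of Lemma 7.** The r.v. $Y_{n+1}^*-Y_1^*$ is a difference of two sums of length $n$, and $\rho(n)\le1/5$. Hence $2\sigma_n\ge\|Y_{n+1}^*-Y_1^*\|\ge\sigma_1$.

In a sum of length $r+r'$, shift the last $r'$ terms forward by $l'$ places. This changes the norm by at most $2l'\sigma_1$, and the two parts then have correlation at most $\rho(l')$ in absolute value. For a large enough $l'=l'(\varepsilon)$ we obtain
$$\sigma_r\le2\sigma_{r+r'}+4l'\sigma_1,\tag{17}$$
$$2^{1/2-\varepsilon}\sigma_r-2l'\sigma_1\le\sigma_{2r}\le2^{1/2+\varepsilon}\sigma_r+2l'\sigma_1.$$
With $D=2l'\sigma_1/(2^{1/2-\varepsilon}-1)$, the last line implies
$$\sigma_{2r}-D\ge2^{1/2-\varepsilon}(\sigma_r-D),\qquad \sigma_{2r}+D\le2^{1/2+\varepsilon}(\sigma_r+D).$$
If $r\le n$, iterate the first inequality up to the length $2^jr\in(n/2;n]$. If $r\ge n$, iterate the second from $n$ up to $2^jn\in[r;2r)$. In both cases, finish with (17) and $\sigma_1\le2\sigma_n$. □

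The following lemma turns a bound in probability into a moment bound. The second half of its proof is the Ottaviani and Hoffmann-Jørgensen argument, adapted to φ-mixing by Peligrad [13].

**Lemma 8** *Let $\xi_i=f(X_i)\in L^2$, $S_r=\xi_1+\dots+\xi_r$ and $\Xi=\max_{i\le n}|\xi_i|$. If $\mathbb P(|S_n|>B)\le0.01$, then $\|S_n\|\le C(B+\|\Xi\|)$, where $C$ depends only on $l$.*

**Proof of Lemma 8.** Replacing $B$ by $B+10l\|\Xi\|$, we may also assume that $\mathbb P(l\Xi>B)\le0.01$.

For $0<r<n$ put $U=S_{(n-r-l)\vee0}$ and $V=S_n-S_{n-r}$. Then $\mathbb P(|U+V|>2B)\le0.02$. For independent copies of $U$ and $V$ this probability is at most $0.03$. By Fubini's theorem and stationarity, there is a number $z_r$ with
$$\mathbb P(|S_r-z_r|>2B)\le0.03.$$
The same holds for $r=0$ and $r=n$ with $z_0=z_n=0$.

Three events of probability at least $0.97$ intersect. Hence $|z_{r+r'}-z_r-z_{r'}|\le6B$ whenever $r+r'\le n$. Let $z=\max_r|z_r|$. Since $|z_r+z_{n-r}|\le6B$, some $r\le n/2$ has $|z_r|\ge z-6B$. Then $z\ge|z_{2r}|\ge2z-18B$. Thus $z\le18B$, and
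$$\mathbb P(|S_r|>20B)\le0.03\qquad(r\le n).$$

Let $S^*=\max_{r\le n}|S_r|$. Given that $|S_\cdot|$ first exceeds $22B$ at time $r$, the sum $\xi_{r+l}+\dots+\xi_n$ lies in $[-20B;20B]$ with probability at least $0.96$. In that case $|S_n|>B$ or $l\Xi>B$. Therefore $\mathbb P(S^*>22B)\le0.02/0.96<0.03$.

Now stop at the first $r$ with $|S_r|>y$. If $l\Xi\le y$ and $S^*>2y+22B$, then some partial sum of $\xi_{r+l},\dots,\xi_n$ exceeds $22B$ in absolute value. Hence
$$\mathbb P(S^*>2y+22B)\le\mathbb P(l\Xi>y)+0.04\,\mathbb P(S^*>y)\qquad(y>0).$$
Integration against $2y\,dy$ gives $\|S^*\|\le22B+2l\|\Xi\|+0.4\|S^*\|$. □

We have $N_n=O_p(\mu_n)$ and $\mathbb P(\max_{i\le n}Y_i(x_n)>y)\le2\mu_ne^{-y}$. Lemmas 6 and 8 therefore show that, for any positive numbers $\epsilon_n$ and all large $n$,
$$a_n-1=O_p(\epsilon_n)\quad\text{implies}\quad \mu_np_n^b+\sigma_n(x_n)\le C(\mu_n\epsilon_n+\ln\mu_n).\tag{18}$$

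The main step is an inequality that links two thresholds.

**Lemma 9** *There are constants $K\ge1$, $\varepsilon_0>0$ and $x_0$ such that, whenever $x\ge x_0$ and $h=\ln(x'/x)\ge K$,*
$$\max_{r\le1/G(x')}\big\{\sigma_r(x)/h+\sigma_r(x')\big\}\ge\varepsilon_0.$$

**Proof of Lemma 9.** Take $x_0$ so large that $1/2\le a^*\le2$ on $[x_0;\infty)$ and $G(x)/G(x')\le2e^h$. Define
$$\xi_i=Y_i^*(x)+hY_i^*(x')/a^*(x').$$
If $X_i\le x$, then $\xi_i=0$. If $x<X_i\le x'$, then $\xi_i\ge-2$. If $X_i>x'$, then
$$\xi_i=\big(1+h/a^*(x')\big)\ln(X_i/x')-a^*(x)\ge(h/2)\ln(X_i/x')-2.\tag{19}$$
So $\xi_i\ge-2$ always, however large $h$ is.

Suppose that the maximum in the lemma is below $\varepsilon_0$, where $\varepsilon_0\le0.03$. Put $R=[1/G(x')]$ and $S_j=\sum_{i\le j\wedge R}\xi_i$. Any sum of at most $R$ consecutive $\xi_i$ has norm at most $2h\varepsilon_0$. Hence
$$\mathbb P(|S_R-S_j|>h/2)\le16\varepsilon_0^2\qquad(j\ge0).$$
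Consider the martingale $M_i=\mathbb P(|S_R|>h/2\,|\,\mathcal F_{1,i})$. By Doob's inequality, $\mathbb P(\sup_iM_i>0.1)\le160\varepsilon_0^2$. On the event $\{M_i\le0.1\}$,
$$\mathbb P(|S_{i+l}|>h\,|\,\mathcal F_{1,i})\le M_i+\mathbb P(|S_R-S_{i+l}|>h/2)+\varphi(l)\le e^{-2}.\tag{20}$$

Let $m=\lceil h\rceil$. Call a time $i\le R$ *bad* if $X_i>x$ and $|S_{i+jl}|>h$ for all $j=1,\dots,m$. Applying (20) $m$ times, we get
$$\mathbb P\big(i\text{ is bad},\ \sup\nolimits_jM_j\le0.1\big)\le G(x)e^{-2m}.$$
Since $RG(x)\le2e^h$,
$$\mathbb P(\text{some time is bad})\le160\varepsilon_0^2+2e^{-h}.\tag{21}$$

Assume that no time is bad. If $i\le R$ and $X_i>x$, then $S_\cdot$ visits $[-h;h]$ within $ml$ steps after $i$. It descends by at most 2 per step, so $S_i\le h+2ml$.

A run of consecutive times with $S_j<-h$ starts with a negative increment, and hence with an exceedance over $x$. It therefore has length at most $ml$, and $S_j\ge-h-2ml$ for all $j$.

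These two bounds give $\xi_i\le2h+4ml\le(2+8l)h$ for all $i\le R$. By (19),
$$\max_{i\le R}X_i\le z,\qquad\text{where } z=e^{8+16l}x'.\tag{22}$$

However, (22) fails with probability bounded away from zero. Indeed, $RG(z)\to e^{-8-16l}$ as $x'\to\infty$. Split according to the last multiple of $l$, not exceeding $R$, at which $z$ is exceeded. If $x_0$ is large enough, this gives
$$\mathbb P\big(\max_{i\le R}X_i>z\big)\ge[R/l]\,G(z)\big(1-RG(z)-0.01\big)\ge e^{-8-16l}/(4l).$$
This contradicts (21) if $\varepsilon_0$ is small enough and $K$ is large enough. □

**Proof of Theorem 1(ii).** Suppose that $a_n-1=O_p(\delta_n)$. By (18), for each large $n$ either $p_n^b\le C\delta_n$ or $np_n^{1+b}\le C\ln n$. In both cases $\mu_n\le C\delta_n^{-1}\ln n$. The logarithm of this bound is of order $\ln n$, and $\mu/\ln\mu$ increases for $\mu>e$. Hence $\mu_n\delta_n\le C\ln\mu_n$, and (18) gives
$$\sigma_n(x_n)\le C\ln\mu_n.\tag{23}$$

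Take a large $n_0$, and let $n_2$ be the least $n>n_0$ with $t_n\ge t_{n_0}+K$. Put $n_1=n_0$ if $t_{n_2}\le t_{n_0}+2K$, and $n_1=n_2-1$ otherwise. In both cases $h=t_{n_2}-t_{n_1}\ge K$.

The number $q=n_1p_{n_2}$ tends to infinity with $n_0$. Indeed, it is at least $e^{-2K}\mu_{n_0}/2$ in the first case and at least $\mu_{n_2}/2$ in the second. Also $\mu_{n_1}\le2e^hq$.

Apply Lemma 7 with $\varepsilon=1/6$, and use (23). Uniformly in $r\le1/p_{n_2}$, as $n_0\to\infty$,
$$\sigma_r(x_{n_1})\le C\big(p_{n_1}^{1/2}+q^{-1/3}(h+\ln2q)\big)=o(h),$$
$$\sigma_r(x_{n_2})\le C\big(p_{n_2}^{1/2}+\mu_{n_2}^{-1/3}\ln\mu_{n_2}\big)=o(1).$$
This contradicts Lemma 9. □

**Proof of Theorem 2(ii) and Proposition 4(b).** Let $\mathbb E(a_n-1)^2=O(n^{-\kappa})$ with $\kappa>2b/(1+2b)$. Split $T_n$ according to whether $N_n\le\mu_n\ln^2n$. Since $\mathbb ET_n^4\le Cn^4$, Lemma 6 gives $\|T_n\|\le\mu_nn^{-\kappa/2+o(1)}$.

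Denote
$$\beta=2b/\kappa,\qquad y_n=2t_n-(1-\kappa)\ln n.$$
By (16),
$$t_n\ge(1/\beta-o(1))\ln n,\qquad \sigma_n^2(x_n)\le n^{1+o(1)}e^{-y_n}.\tag{24}$$
Condition (4) and the bound $\sigma_1\le2\sigma_n$ show that, for large $n$,
$$t_n\le\ln n,\qquad t_n\le(2-\kappa+o(1))\ln n.\tag{25}$$
In particular, $\kappa\le2$ and $y_n\le3\ln n$. Our assumption on $\kappa$ means that $1/\beta>1-\kappa$. So there is $\gamma>0$ such that, for large $n$,
$$y_n\ge t_n+2\gamma\ln n.\tag{26}$$

Fix $\varepsilon\in(0;\gamma\wedge1)$, and apply Lemma 7 with $\varepsilon/8$. Uniformly in $r\le(2/c)e^{y_n}n^{-\varepsilon}$,
$$\sigma_r^2(x_n)\le C\big(p_n+n^{\varepsilon/2}(r/n)\sigma_n^2(x_n)\big)\to0.\tag{27}$$
We claim that, for all large $n$ and $n'$,
$$t_{n'}\ge t_n+K\quad\text{implies}\quad t_{n'}>y_n-\varepsilon\ln n.\tag{28}$$
Indeed, $1/p_{n'}\le(2/c)e^{t_{n'}}$. By (26), relation (27) for $x_{n'}$ covers all $r\le1/p_{n'}$. If (28) failed, then (27) for $x_n$ would cover these $r$ as well, contrary to Lemma 9.

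Start from a large $n_0$, and let $n_{j+1}$ be the least $n>n_j$ with $t_n\ge t_{n_j}+K$. Write $v_j=t_{n_j}$. Since $\varepsilon$ in (28) is arbitrary, as $j\to\infty$,
$$v_{j+1}\ge2v_j-(1-\kappa+o(1))\ln n_j\ge v_j+\gamma\ln n_j.\tag{29}$$
For $n=n_{j+1}-1$ and large $j$, it follows that $t_n<v_j+K\le t_{n+1}-K$. So (28) also applies to the pair $n,n+1$:
$$t_{n+1}\ge2t_n-(1-\kappa+o(1))\ln n\ge t_n+\gamma\ln n.\tag{30}$$
Thus $x_{n+1}/x_n\ge n^\gamma$ infinitely often, which proves Proposition 4(b).

Inserting (24) and (25) into (30), we get $2-\kappa\ge\kappa/b-1+\kappa$, that is, $\kappa\le3b/(1+2b)$. This settles the case $b\ge1$.

Let $b<1$, and suppose that $\kappa>\kappa_b$. Since $\kappa_b<1$, we may decrease $\kappa$ at the outset and assume that $\kappa_b<\kappa<1$. Relation (25), and (24) at $n=n_{j+1}-1$, give
$$v_{j+1}\le\ln n_{j+1}\le(\beta+o(1))v_j.$$
Hence $\lambda=\liminf_jv_{j+1}/v_j$ lies in $[1;\beta]$, and (29) yields
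$$v_{j+1}/v_j\ge2-(1-\kappa)\beta\,v_{j-1}/v_j-o(1).$$
Thus $\lambda\ge2-(1-\kappa)\beta/\lambda$. The function $s(2-s)$ decreases for $s\ge1$, so
$$(1-\kappa)\beta\ge\lambda(2-\lambda)\ge\beta(2-\beta).$$
Therefore $\beta\ge1+\kappa$, or $\kappa(1+\kappa)\le2b$. This means $\kappa\le\kappa_b$, a contradiction. □

**Proof of Proposition 4(a).** Enlarge $l$ so that also $\varphi^-(l)\le0.01$. For large $x$ put
$$R=[1/G(x)],\qquad z=e^{4l+2}x,\qquad s=\max_{r\le R}\sigma_r(x).$$
We first show that $s\ge c_3$. We may assume that $s\le0.1$.

Let $i\le R$ be a positive multiple of $l$. Let $A_i$ be the event that $X_i>z$ and that each of the blocks $\{1,\dots,i-l\}$ and $\{i+l,\dots,R\}$ has two properties: it contains no exceedance over $z$, and its sum of the $Y_j^*(x)$ lies in $[-1;1]$.

Given $X_i>z$, each block fails with probability at most $s^2+RG(z)+0.01<1/4$. Hence $\mathbb P(A_i)\ge G(z)/2$. The events $A_i$ are disjoint. On $A_i$ we have $Y_i^*(x)\ge4l$, and so
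$$\sum_{j\le R}Y_j^*(x)\ge4l-2(2l-2)-2=2.$$
Therefore $s^2\ge2[R/l]G(z)$, which is bounded away from zero.

Lemma 7 now gives $\sigma_n(x_n)\ge c_4\mu_n^{1/2-\varepsilon}$ for any fixed $\varepsilon\in(0;1/2)$ and large $n$. Apply (18) with $\epsilon_n=n^{-\theta}$. The term $\ln\mu_n$ is absorbed by the left-hand side, so
$$p_n^b+\mu_n^{-1/2-\varepsilon}\le Cn^{-\theta}.$$
Since $\mu_n=np_n$, this forces $\theta/(1/2+\varepsilon)\le1-\theta/b$. Letting $\varepsilon\to0$, we get $\theta\le b/(1+2b)$. □
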